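\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\usepackage{enumitem,parskip}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}

\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\prox}{\operatorname{prox}}
\newcommand{\op}{\mathrm{op}}
\newcommand{\nuc}{\mathrm{nuc}}
\newcommand{\ip}[2]{\langle #1, #2\rangle}

\title{How Well Can Smoothness Be Measured?\\ Sharp Thresholds for Hessian--Vector Products}
\author{Claude}
\date{Autonomous unpublished manuscript}

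\begin{document}
\maketitle

\begin{abstract}
Convergence bounds rank \texttt{Lion}, \texttt{Muon} and their alternation by smoothness constants in different norms. We ask how accurately such a constant can be estimated from exact, adaptive Hessian--vector products, with unlimited computation. For positive semidefinite Hessians in dimension $d$, the $\ell_\infty$ constant of \texttt{Lion} can be estimated within a factor $\pi/2+\varepsilon$ from $\mathrm{polylog}\,d$ products, while a factor $\pi/2-\varepsilon$ needs $\Omega(d)$ products, the same order as reading the whole Hessian. On such Hessians the same jump occurs for the maximum over blocks of any fixed norm, at a threshold equal to the squared Gaussian cotype-2 constant of the dual block norm. For the spectral constant of \texttt{Muon} on $m\times n$ matrices, every factor below $2$ needs $\Omega(\min\{m,n\})$ products. Polylogarithmically many give $2+\varepsilon$ for complex matrices and $2\sqrt2+\varepsilon$ for real ones, also for indefinite Hessians, so the complex threshold is exactly $2$. The lower bounds use no complexity assumption. They follow from a theorem that a noisy non-Gaussian column, hidden in a Gaussian matrix of fixed aspect ratio, cannot be detected by a small linear number of adaptive products.
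\end{abstract}

%==============================================================================
\section{Introduction}
\label{sec:intro}
%==============================================================================

Choosing among many current optimizers amounts to choosing a norm. Steepest descent in the entrywise norm $\|\cdot\|_\infty$ gives the sign step of \texttt{Lion} \citep{chen2023}, and steepest descent in the spectral norm $\|\cdot\|_2$ gives the step of \texttt{Muon} \citep{jordan2024}. Each norm has its own smoothness constant. For a quadratic $f(x)=\frac12\ip{x}{Hx}$ it is
\begin{equation}
L(H)\;:=\;\max_{\|x\|\le1,\ \|x'\|\le1}\ \ip{x}{Hx'}. \label{eq:L}
\end{equation}
We write $L_\infty$ and $L_2$ for the two cases.

\citet{bolatov2026} alternate the two steps in \texttt{LionMuon}. Their criterion for when alternation pays depends on $L_\infty/L_2$, and they evaluate it from gradient differences recorded during training. This makes the constants quantities that one has to measure. On a quadratic, a gradient difference is a product $Hx$, and $d$ products reveal a $d\times d$ Hessian completely. For a large model only a tiny fraction of that number is affordable. So we ask:
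\begin{quote}
\emph{How accurately can any procedure measure $L_\infty$ and $L_2$ from far fewer products than it takes to read the Hessian?}
\end{quote}
In several natural cases the answer is an exact constant. Any larger approximation factor costs polylogarithmically many products, and any smaller one costs polynomially many.

\paragraph{Contributions.}
\begin{itemize}[leftmargin=15pt]
\item A sharp threshold for positive semidefinite (PSD) Hessians, in every norm that is a maximum over $N$ blocks of one fixed norm (Theorem~\ref{thm:main}). The cost jumps from $O(\log^8N)$ to $\Omega(N)$ products. For \texttt{Lion} the threshold is $\pi/2$ (Corollary~\ref{cor:lion}).
\item For the spectral norm of a whole matrix, the threshold is $2$ over the complex numbers and lies in $[2,2\sqrt2]$ over the reals (Corollary~\ref{cor:muon}). On real $n\times n$ matrices, estimating $L_\infty/L_2$ within any factor below $\pi$ needs $\Omega(n)$ products (Corollary~\ref{cor:ratio}).
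\item The main technical result is a linear lower bound for detecting a noisy non-Gaussian column in a Gaussian matrix (Theorem~\ref{thm:hidden}). Its proof turns a low-degree calculation, normally only evidence of hardness, into a bound against all adaptive matrix--vector algorithms.
\end{itemize}

%==============================================================================
\section{Related work}
\label{sec:related}
%==============================================================================

\textbf{Smoothness constants of optimizers.}
The bounds for \texttt{LionMuon} \citep{bolatov2026} and \texttt{MuonBP} \citep{khaled2025} interpolate between smoothness constants in two norms. \citet{zhang2026} and \citet{hubler2026} prove lower bounds for stochastic optimization in spectral geometry. In all of these bounds the constants are given. We study the cost of finding them.

\textbf{Grothendieck problems.}
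Computing $L_\infty$ is the Grothendieck problem. Semidefinite programming approximates it within Grothendieck's constant $K_G<1.783$ \citep{krivine1979,alon2006}, and within $\pi/2$ for PSD inputs \citep{nesterov1998}. Computing $L_2$ is the noncommutative Grothendieck problem. \citet{naor2014} approximate it within $2$ over $\CC$ and $2\sqrt2$ over $\RR$, building on \citet{pisier1978} and \citet{haagerup1985}. Beating $K_G$ is hard under the Unique Games Conjecture \citep{raghavendra2009}. \citet{bhattiprolu2021} relate the approximability of such problems to type and cotype.

The closest earlier result is that of \citet{briet2017}: beating $\pi/2$ and $2$ is NP-hard. We borrow their anticommuting matrices. NP-hardness does not give a query lower bound, because the algorithms we consider have unlimited computation.

\textbf{Fast semidefinite solvers.}
Matrix multiplicative weights \citep{arora2007} leads to product-based solvers for programs with diagonal constraints, with error proportional to $\sum_{ij}|H_{ij}|$ \citep{lee2020}, and for diagonal preconditioning \citep{jambulapati2023}. Our estimator uses the same outer loop. Its inner loop is a form of width reduction, an idea of \citet{christiano2011}.

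\textbf{Matrix--vector lower bounds.}
Adaptive lower bounds are known for eigenvalue problems and linear systems \citep{simchowitz2018,braverman2020}, and for rotation-invariant inputs through a reduction to block Krylov methods \citep{chewi2023}. Our planted distribution is not rotation invariant, and its signal is not an outlying eigenvalue.

\textbf{Quiet planting.}
The hard distribution is an instance of non-Gaussian component analysis \citep{diakonikolas2017}. \citet{bandeira2020} had the idea of hiding a sign vector near a random subspace to fool estimates of a quadratic maximum. Their hardness result is conditional on the low-degree conjecture. Our Lemma~\ref{lem:lowdeg} is a standard calculation of that kind, see also \citet{mao2021}. Such calculations imply statistical query bounds \citep{brennan2021}, and \citet{celentano2020} treat first-order methods with a bounded number of entrywise iterations. We allow linearly many arbitrary queries. Our analytic continuation step resembles the interpolation method of \citet{barvinok2016}.

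%==============================================================================
\section{Algorithm}
\label{sec:algorithm}
%==============================================================================

\subsection{Notation}

We work in a Euclidean space of real dimension $d\ge2$ with inner product $\ip\cdot\cdot$ and length $|\cdot|$. It carries a second norm $\|\cdot\|$ with dual $\|\cdot\|_\star$. The Euclidean operator norm is $\|\cdot\|_\op$, and $|x|_Q^2:=\ip x{Qx}$ for $Q\succeq0$. The letter $g$ denotes a standard Gaussian vector of the appropriate dimension. On matrices $\ip XY=\operatorname{Re}\tr(X^*Y)$, and the dual of $\|\cdot\|_2$ is the nuclear norm $\|\cdot\|_\nuc$. A \emph{Hessian} is a self-adjoint operator $H$. On complex matrices we require it to be complex-linear.

An algorithm sees $H$ only through exact products $x\mapsto Hx$, which it may choose adaptively and at random. We count products in the worst case and nothing else. The algorithm \emph{estimates $L$ within a factor $\alpha$} on a class of Hessians if, for each $H$ in the class, its output satisfies
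\[
L(H)\le\widehat L\le\alpha L(H)\qquad\text{with probability at least }2/3 .
\]

Let $E=(\RR^b,\|\cdot\|_E)$ be a normed space. The \emph{block norm} on $E^N$ is $\|x\|=\max_{i\le N}\|x_i\|_E$, with dual $\sum_i\|x_i\|_{E,\star}$. Define
\begin{equation}
\tau(E)\;:=\;\sup\ \frac{\sum_j\|v_j\|_{E,\star}^2}{\bigl(\EE\|\sum_jg_jv_j\|_{E,\star}\bigr)^2}, \label{eq:tau}
\end{equation}
where the supremum runs over finite families of nonzero vectors. This is the squared Gaussian cotype-2 constant of the dual norm, normalized by the first moment. It is finite. For $E=\RR$ the ratio equals $\pi/2$ for every family.

\subsection{The estimator}

Algorithm~\ref{alg:test} compares $L(H)$ with a guess $\nu$. It uses a smooth surrogate $\Phi$ of the squared norm, a quadratic map $\cS$ and constants $\varkappa,S$, all specified in Section~\ref{sec:ass}. For $Q\succ0$ and $\eta>0$ let
\[
\prox(y):=\arg\min_x\ \tfrac12|x-y|_Q^2+\eta\Phi(x).
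\]
The inner loop looks for a \emph{witness}, that is, a nonzero pair $(x,x')$ with
\begin{equation}
\ip x{Hx'}\ \ge\ \tfrac12\bigl(|x|_Q^2+|x'|_Q^2\bigr)+\eta\bigl(\|x\|^2+\|x'\|^2\bigr). \label{eq:witness}
\end{equation}
Each failed attempt enlarges $Q$ slightly. If no witness appears, then with high probability $Q$ nearly dominates $\pm H$.

\begin{algorithm}[ht]
\caption{Comparing $L(H)$ with a guess $\nu$}
\label{alg:test}
\begin{algorithmic}[1]
\Require Guess $\nu>0$, accuracy $\gamma\in(0,1]$, integers $q,R,T$, and $\eta=\gamma\nu/(2RS)$.
\For{$t=1,\dots,T$}
  \State $W_t=\exp(\gamma\sum_{i<t}\cS_i)\,/\tr\exp(\gamma\sum_{i<t}\cS_i)$ \Comment{Multiplicative weights}
  \State Define $Q$ by $|x|_Q^2=\nu\tr(W_t\cS(x))+\gamma\nu|x|^2/\varkappa$
  \For{at most $R$ rounds}
    \State Let $M=Q^{-1/2}HQ^{-1/2}$ and draw a fresh $g$
    \State $x=\prox(Q^{-1/2}M^qg)$, \quad $x'=\prox(Q^{-1/2}M^{q+1}g)$
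    \State \textbf{if} $(x,\lambda x')$ is a witness for some $\lambda>0$ \textbf{then} record it and leave this loop
    \State $Q\gets Q+\eta\nabla^2\Phi(x)+\eta\nabla^2\Phi(x')$
  \EndFor
  \State \textbf{if} no witness was recorded for this $t$ \textbf{then return} \textsc{small}
  \State Scale the witness to a pair $(x_t,x_t')$ with $\|x_t\|^2+\|x_t'\|^2=2$
  \State $\cS_t=\frac12(\cS(x_t)+\cS(x_t'))$
\EndFor
\State \Return \textsc{large}
\end{algorithmic}
\end{algorithm}

\paragraph{Implementation notes.}
A round takes $q+2$ products, since the proximal map does not involve $H$. The estimator runs the test on a geometric grid of guesses and stops at the first answer \textsc{small}. Appendix~\ref{app:upper} gives the grid and the values of $q,R,T$.

%==============================================================================
\section{Complexity analysis}
\label{sec:analysis}
%==============================================================================

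Appendix~\ref{app:lower} proves Theorem~\ref{thm:hidden}, and Appendix~\ref{app:upper} proves Theorem~\ref{thm:upper}. Appendix~\ref{app:thresholds} derives Theorem~\ref{thm:main} and the corollaries from them.

\subsection{Assumptions}
\label{sec:ass}

The estimator needs two properties. They are hypotheses only in Theorem~\ref{thm:upper}. For all other statements we verify them.

\begin{assumption}[Smooth surrogate]
\label{ass:smooth}
We have $\varkappa^{-1}|x|^2\le\|x\|^2\le\varkappa|x|^2$ for all $x$. The function $\Phi$ is convex, is $C^2$ away from $0$, and satisfies, for some $S\ge1$ and all $x\ne0$, $\lambda\in\RR$,
\[
\Phi(\lambda x)=\lambda^2\Phi(x),\qquad\|x\|^2\le2\Phi(x),\qquad L(\nabla^2\Phi(x))\le S .
\]
\end{assumption}

\begin{assumption}[Grothendieck inequality]
\label{ass:groth}
The map $\cS$ is quadratic, takes values in $B\times B$ Hermitian matrices and satisfies $0\preceq\cS(x)\preceq\|x\|^2I$. For some $K\ge1$, every $H$ in the class and all finite families $(x_i),(x_i')$,
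\[
\textstyle\sum_i\cS(x_i)\preceq I\ \text{ and }\ \sum_i\cS(x_i')\preceq I\quad\Longrightarrow\quad\sum_i\ip{x_i}{Hx_i'}\le K\,L(H).
\]
\end{assumption}

\subsection{Complexity bounds}

\begin{theorem}[Sharp threshold]
\label{thm:main}
Fix a finite-dimensional normed space $E$ and $\varepsilon>0$. There are $C,c>0$ such that the following holds for all large $N$, for PSD Hessians on $E^N$ with the block norm.
\begin{enumerate}[label=(\alph*)]
\item One can estimate $L$ within a factor $\tau(E)+\varepsilon$ from $C\log^8N$ products.
\item Every algorithm that estimates $L$ within a factor $\tau(E)-\varepsilon$ uses at least $cN$ products.
\end{enumerate}
\end{theorem}

The order in (b) is optimal, because $bN$ products determine $H$. In the corollaries $\varepsilon>0$ is fixed, and the implied constants depend on it.

\begin{corollary}[The constant of \texttt{Lion}]
\label{cor:lion}
Consider $L_\infty$ on $\RR^d$.
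\begin{itemize}[leftmargin=15pt]
\item For PSD Hessians, a factor $\pi/2+\varepsilon$ takes $O(\log^8d)$ products, and a factor $\pi/2-\varepsilon$ needs $\Omega(d)$.
\item For arbitrary Hessians, a factor $K_G+\varepsilon$ takes $O(\log^8d)$ products, and a factor $1.676$ needs $\Omega(d)$.
\end{itemize}
\end{corollary}

\begin{corollary}[The constant of \texttt{Muon}]
\label{cor:muon}
Consider $L_2$ on $m\times n$ matrices.
\begin{itemize}[leftmargin=15pt]
\item For arbitrary Hessians, $O(\log^8(mn))$ products give a factor $2+\varepsilon$ over $\CC$ and a factor $2\sqrt2+\varepsilon$ over $\RR$.
\item Over either field, a factor $2-\varepsilon$ needs $\Omega(\min\{m,n\})$ products, already for PSD Hessians.
\end{itemize}
\end{corollary}

\begin{corollary}[The ratio in the \texttt{LionMuon} criterion]
\label{cor:ratio}
For nonzero PSD Hessians on $\RR^{n\times n}$, estimating $L_\infty/L_2$ within a factor $\pi-\varepsilon$ needs $\Omega(n)$ products.
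\end{corollary}

All lower bounds come from one testing problem. Fix $\rho,\delta\in(0,1)$ and a law $\cD$ on $\RR^r$ that has bounded support, is invariant under $\xi\mapsto-\xi$ and has identity covariance. Let $D=rN$ and $t=\lceil\delta N\rceil$. Under $\PP_0$, the matrix $Z\in\RR^{D\times t}$ has independent standard Gaussian entries. Under $\PP_1$,
\begin{equation}
Z=Z_0(I-\theta\theta^\top)+\bigl(\rho\,\xi+\sqrt{1-\rho^2}\,g\bigr)\theta^\top . \label{eq:planted}
\end{equation}
Here $Z_0\sim\PP_0$, the vector $\theta$ is uniform on the unit sphere of $\RR^t$, and $\xi\sim\cD^{\otimes N}$. These and $g$ are independent.

\begin{theorem}[A hidden column cannot be detected]
\label{thm:hidden}
There are $c>0$ and a sequence $\epsilon_N\to0$, depending only on $\cD,\rho,\delta$, with the following property. Every randomized algorithm that makes at most $cN$ adaptive queries of the forms $v\mapsto Zv$ and $u\mapsto Z^\top u$ satisfies
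\[
|\PP_1(\text{accept})-\PP_0(\text{accept})|\le\epsilon_N .
\]
\end{theorem}

All upper bounds come from the next statement.

\begin{theorem}[Guarantee of the estimator]
\label{thm:upper}
Let Assumptions~\ref{ass:smooth} and~\ref{ass:groth} hold, let $\gamma\in(0,1]$, and put $\ell=\log(2d\varkappa SBK/\gamma)$. Then $O(S\ell^7\gamma^{-10})$ products suffice to estimate $L$ within a factor $(1+\gamma)^5K$.
\end{theorem}

\subsection{Discussion}

\paragraph{Where the threshold comes from.}
Take $H=ZZ^\top$ and the norm of \texttt{Lion}, so that $L_\infty=\max_{|\theta|=1}\|Z\theta\|_1^2$. Under $\PP_0$ with small $\delta$, every $Z\theta$ looks Gaussian, and $L_\infty\approx(2/\pi)d^2$. If one $Z\theta$ is close to a sign vector, then $L_\infty\approx d^2$. The two cases cannot be told apart. For a general block norm, $\sqrt{\tau(E)}$ is the largest gain in expected dual norm from replacing a Gaussian by a law with the same covariance.

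\paragraph{Why adaptivity does not help.}
Regard the likelihood ratio of the transcript as a function of the signal strength $\rho$. Its Taylor coefficients at $0$ are conditional expectations of fixed polynomials in $Z$. Conditioning cannot increase their second moments, so all nonconstant coefficients up to order $\Omega(N)$ are small, whatever the queries are. This alone does not control the value at $\rho$. However, $k$ queries explore only $O(k)$ dimensions. We use this to bound a truncated likelihood ratio by $e^{O(k)}$ on a fixed complex neighborhood of $[0,\rho]$. The Schwarz lemma then removes the higher orders.

\paragraph{What this says about measurements.}
On a quadratic, one product gives both the gradient and the function value. The lower bounds therefore cover every procedure based on these quantities, including secant ratios along any trajectory. They are worst-case statements and do not show that a particular reported measurement is wrong. The upper bounds concern the exact Hessian at one point, not the supremum over all points of a non-quadratic loss. Theorem~\ref{thm:main} also covers blockwise \texttt{Muon} with real blocks of any fixed size.

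%==============================================================================
\section{Conclusion}
%==============================================================================

For PSD Hessians and block norms with a fixed block, the cost of measuring smoothness jumps from polylogarithmic to linear at the factor $\tau(E)$, which is $\pi/2$ for \texttt{Lion}. For the complex spectral norm it jumps from polylogarithmic to polynomial at the factor $2$. Thus these two constants, known as limits of efficient computation, are also limits on the information in Hessian--vector products. We have not closed two gaps: $[2,2\sqrt2]$ for the spectral norm of one large real matrix, and $[1.676,K_G]$ for $L_\infty$ on indefinite Hessians. We also do not know whether $\Omega(\min\{m,n\})$ is the right order in Corollary~\ref{cor:muon}.

\appendix

%==============================================================================
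\section{Missing proofs}
\label{app:lower}
%==============================================================================

Here we prove Theorem~\ref{thm:hidden}. Constants depend only on $\cD,\rho,\delta$, and $C$ may change from line to line. Vectors in $\RR^D$ are split into $N$ blocks of length $r$.

It suffices to treat deterministic algorithms, with bounds that do not depend on the algorithm. Let the algorithm make at most $k\ge1$ queries. After each query $u\mapsto Z^\top u$, we give it the query $v=Z^\top u$ for free. Let $\cT$ be the resulting transcript, and let $U\subseteq\RR^D$ and $V\subseteq\RR^t$ be the spans of the left and right queries. Then
\[
\dim U\le k,\qquad\dim V\le2k,\qquad Z^\top U\subseteq V .
\]
Write $\Pi_U,\Pi_V$ for the orthogonal projections, and put $Y=Z\Pi_V$. Let $\Pi$ be the projection onto $U+\operatorname{range}Y$, which has dimension at most $3k$. All of these are determined by $\cT$.

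Under $\PP_0$ and given $\cT$, the matrix $Z$ has the law of
\begin{equation}
Y+(I-\Pi_U)\widetilde Z(I-\Pi_V),\qquad\widetilde Z\text{ standard Gaussian}. \label{eq:cond}
\end{equation}
Indeed, each query reveals a linear function of the unexplored block, chosen from the past. By induction, the block $(I-\Pi_U)Z(I-\Pi_V)$ remains standard Gaussian on its subspace. The explored part is $Z\Pi_V+\Pi_UZ(I-\Pi_V)$, and its second term vanishes because $Z^\top U\subseteq V$.

Below, $\EE_{\theta,\xi}$ averages over the priors in \eqref{eq:planted}, with $Z$ and $\cT$ held fixed.

\subsection{Building-block lemmas}

For given $\cT$ and $\theta$, put
\[
a=|\Pi_V\theta|^2,\qquad m=Y\theta,\qquad\Gamma=\Pi_U+a(I-\Pi_U).
\]
For complex $z$ with $|z|<1$, define
\begin{equation}
\psi_z(\theta,\xi)=\exp\Bigl(-\tfrac12\tr\log(I-z^2\Gamma)+\tfrac12|\xi|^2-\tfrac12(\xi-zm)^\top(I-z^2\Gamma)^{-1}(\xi-zm)\Bigr). \label{eq:psi}
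\end{equation}
The logarithm is the principal one, and the transpose does not conjugate. Since $0\preceq\Gamma\preceq I$ and $\theta,\xi$ are bounded, $\mathcal L(z):=\EE_{\theta,\xi}\psi_z$ is holomorphic in the unit disc. Write $\mathcal L(z)=1+\sum_{j\ge1}\lambda_j(\cT)z^j$.

\begin{lemma}[Likelihood ratio and its low orders]
\label{lem:lowdeg}
The likelihood ratio of $\cT$ under $\PP_1$ and $\PP_0$ is $\mathcal L(\rho)$. There is $c_*>0$ such that $\sum_{1\le j\le c_*N}\EE_0|\lambda_j|\to0$ as $N\to\infty$, uniformly over algorithms.
\end{lemma}

\begin{proof}
For real $z\in(-1,1)$, let $K_z(\xi,w)$ be the density of $\mathcal N(z\xi,(1-z^2)I)$ relative to $\mathcal N(0,I)$, evaluated at $w$. Mehler's formula states that
\[
K_z(\xi,w)=\sum_\beta z^{|\beta|}h_\beta(\xi)h_\beta(w),
\]
where the $h_\beta$ are the orthonormal Hermite polynomials. In particular $K_z$ is symmetric in its arguments. By \eqref{eq:planted}, we have $d\PP_1/d\PP_0=\EE_{\theta,\xi}K_\rho(\xi,Z\theta)$.

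By \eqref{eq:cond}, the vector $w=Z\theta$ has law $\mathcal N(m,I-\Gamma)$ given $\cT$. By symmetry of the kernel, $\EE_0[K_z(\xi,w)\mid\cT]$ is the relative density at $\xi$ of
\[
zw+\sqrt{1-z^2}\,g\ \sim\ \mathcal N(zm,\,I-z^2\Gamma).
\]
This density is $\psi_z(\theta,\xi)$. Taking $z=\rho$ proves the first claim.

For the second claim, define
\[
p_j(Z)=\EE_{\theta,\xi}\sum_{|\beta|=j}h_\beta(\xi)h_\beta(Z\theta),\qquad n_j=\sum_{|\beta|=j}(\EE h_\beta(\xi))^2 .
\]
Let $\theta'$ be an independent copy of $\theta$. Since $\EE_0[h_\beta(Z\theta)h_{\beta'}(Z\theta')]=\mathbf 1_{\beta=\beta'}\ip\theta{\theta'}^{|\beta|}$,
\begin{equation}
\EE_0p_j^2=n_j\,\EE\ip\theta{\theta'}^j\le n_j\min\{1,(j/t)^{j/2}\}. \label{eq:pj}
\end{equation}
The blocks of $\xi$ are independent, so $\sum_jn_jx^j=\chi(x)^N$ for $0\le x<1$. Here $\chi(x)=\EE K_x(\xi_1,\xi_1')$, with $\xi_1,\xi_1'$ independent samples of $\cD$. This is finite because $\cD$ is bounded.

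Hence $\sum_j|z|^j(\EE_0p_j^2)^{1/2}<\infty$ for $|z|<1$, and we may condition term by term. This gives $\mathcal L(z)=\sum_jz^j\,\EE_0[p_j\mid\cT]$ almost surely at all rational $z\in(-1,1)$. Comparing coefficients,
\[
\lambda_j=\EE_0[p_j\mid\cT],\qquad\text{so}\qquad\EE_0\lambda_j^2\le\EE_0p_j^2 .
\]
The moments of $\cD$ up to order three are Gaussian. So $\chi(x)\le1+Cx^4$ for $0\le x\le1/2$. For $j\le N/16$, the choice $x=(j/N)^{1/4}$ gives $n_j\le\chi(x)^Nx^{-j}\le e^{Cj}(N/j)^{j/4}$. With \eqref{eq:pj} and $t\ge\delta N$,
\[
\EE_0\lambda_j^2\le\bigl(C(j/N)^{1/4}\bigr)^j .
\]
Choose $c_*\le1/16$ with $Cc_*^{1/4}\le1/4$. Each term of the sum is then at most $2^{-j}$ and tends to zero. Dominated convergence finishes the proof.
\end{proof}

Fix $\sigma\ge1$ with $|\xi_1|\le\sigma$ almost surely, and put
\[
s=\frac1{4\sigma^2},\qquad\Lambda=1+\bigl(2+\sqrt{r/\delta}\bigr)^2,\qquad\Sigma=I-\Pi_U+\frac{YY^\top}t .
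\]

\begin{lemma}[Regular transcripts]
\label{lem:regular}
There is $\beta_0>0$ such that, if $k\le st/6$, the following hold with $\PP_0$-probability $1-o(1)$, uniformly over algorithms:
\[
\|Y\|_\op^2\le(\Lambda-1)t,\qquad v^\top\Sigma v\le(1+s)|v|^2\quad\text{for all $v$ supported on at most $\beta_0N$ blocks}.
\]
We call such a transcript \emph{regular}.
\end{lemma}

\begin{proof}
The first bound follows from $\|Y\|_\op\le\|Z\|_\op\le\sqrt D+2\sqrt t$, which fails with probability at most $e^{-t/2}$.

Let $X$ be the largest operator norm of a submatrix of $Z$ formed by $\lfloor\beta_0N\rfloor$ blocks of rows. There are at most $(e/\beta_0)^{\beta_0N}$ such submatrices. Each norm is a $1$-Lipschitz function of $Z$, so Gaussian concentration gives
\[
\EE_0X\le\sqrt t+\sqrt{r\beta_0N}+\sqrt{2\beta_0N\log(e/\beta_0)},\qquad\operatorname{Var}X\le1 .
\]
For small $\beta_0$ it follows that $\EE_0(X^2/t-1-s/3)_+\to0$. By Markov's inequality, $\EE_0[X^2/t\mid\cT]\le1+2s/3$ with probability $1-o(1)$. Finally, \eqref{eq:cond} gives
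\[
\Sigma=\frac{\EE_0[ZZ^\top\mid\cT]}t+\frac{\dim V}t(I-\Pi_U),
\]
and $\dim V/t\le s/3$.
\end{proof}

For $x\in[0,\rho]$, put
\[
\Sigma_x=(1-x^2)I+x^2\Sigma,\qquad A_x(v)=\tfrac12v^\top(I-\Sigma_x^{-1})v .
\]
The symmetric matrix $\Sigma_x-I$ has its range inside that of $\Pi$, so $A_x(v)=A_x(\Pi v)\le\frac12|\Pi v|^2$. For a regular transcript, $(1-\rho^2)I\preceq\Sigma_x\preceq\Lambda I$, and $\Sigma_x$ obeys the same bound on sparse vectors as $\Sigma$.

The law $\cD$ may have heavier tails than a Gaussian. The next lemma shows that this does no harm, because the excess is confined to a small set of blocks.

\begin{lemma}[Local exponential moment]
\label{lem:moment}
There are $c_0\in(0,1/6)$ and $c_1>0$ such that, for every regular transcript and every $x\in[0,\rho]$,
\[
\EE_\xi\Bigl[\exp\bigl(A_x(\xi)+c_0|\Pi\xi|^2\bigr)\,\mathbf 1\{|\Pi\xi|^2\le c_1N\}\Bigr]\le e^{Ck}.
\]
\end{lemma}

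\begin{proof}
\textbf{Step 1: The rate function.}
Let $I_0(u)=\sup_h\{\ip hu-\log\EE e^{\ip h{\xi_1}}\}$ and $\mathcal I(v)=\sum_iI_0(v_i)$. Symmetry and boundedness give $\EE e^{\ip h{\xi_1}}\le e^{\sigma^2|h|^2/2}$, and hence $I_0(u)\ge2s|u|^2$ for all $u$. The covariance of $\cD$ is the identity. Taking $h=u$, we therefore find $r_0>0$ with
\[
I_0(u)\ge\tfrac12\Bigl(1-\frac s{2\Lambda}\Bigr)|u|^2\qquad\text{for }|u|\le r_0 .
\]
Set $c_0=s/(12\Lambda)$ and $c_1=2s\beta_0r_0^2$. We claim that
\begin{equation}
\Theta(v):=A_x(v)+3c_0|\Pi v|^2\le\mathcal I(v)\qquad\text{whenever }|\Pi v|^2\le c_1N. \label{eq:rate}
\end{equation}
If $|v|^2>\beta_0r_0^2N$, then $\mathcal I(v)\ge c_1N\ge|\Pi v|^2\ge\Theta(v)$.

Otherwise write $v=v'+v''$, where $v'$ keeps the blocks of length greater than $r_0$. There are at most $\beta_0N$ of them. By Cauchy--Schwarz and regularity,
\[
|v'|^4=\ip v{v'}^2\le(v^\top\Sigma_x^{-1}v)\,(1+s)|v'|^2 .
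\]
We also have $v^\top\Sigma_x^{-1}v\ge|v|^2/\Lambda$. Average the two lower bounds with weights $1-s$ and $s$. Since $(1-s)/(1+s)\ge1-2s$,
\[
v^\top\Sigma_x^{-1}v\ge(1-2s)|v'|^2+\frac s\Lambda|v|^2 .
\]
Therefore
\[
2A_x(v)\le|v''|^2+2s|v'|^2-\frac s\Lambda|v|^2,\qquad
2\mathcal I(v)\ge\Bigl(1-\frac s{2\Lambda}\Bigr)|v''|^2+4s|v'|^2 .
\]
Thus $\mathcal I(v)-A_x(v)\ge\frac s{4\Lambda}|v|^2\ge3c_0|\Pi v|^2$, which proves \eqref{eq:rate}.

\textbf{Step 2: Summing over cubes.}
For every closed convex set $\mathcal K$,
\[
\PP(\xi\in\mathcal K)\le\exp\bigl(-\textstyle\inf_{\mathcal K}\mathcal I\bigr).
\]
To see this, intersect $\mathcal K$ with a ball that contains the support of $\xi$, apply Chernoff's bound, and exchange the supremum and the minimum by the minimax theorem.

Tile the range of $\Pi$ by closed unit cubes, and intersect each with the ball $|y|^2\le c_1N$. Let $\mathcal C$ be one of the resulting nonempty convex sets. Since $\Theta(v)=\Theta(\Pi v)$, inequality \eqref{eq:rate} gives $\PP(\Pi\xi\in\mathcal C)\le\exp(-\min_{\mathcal C}\Theta)$. The quadratic form $\Theta$ has norm at most $C$, and $\mathcal C$ has diameter at most $\sqrt{3k}$. So for $y\in\mathcal C$,
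\[
\Theta(y)-\min_{\mathcal C}\Theta\le C\sqrt k\,(|y|+\sqrt k)\le c_0|y|^2+Ck .
\]
The integrand at $\Pi\xi=y$ is $\exp(\Theta(y)-2c_0|y|^2)$. Hence $\mathcal C$ contributes at most $e^{Ck}\max_{y\in\mathcal C}e^{-c_0|y|^2}$. The sum of these maxima over all cubes is bounded by a product over at most $3k$ coordinates, and is at most $C^{3k}$.
\end{proof}

For $\omega>0$, define a complex domain and a set of typical pairs by
\[
\Omega=\{z\in\CC:\operatorname{dist}(z,[0,\rho])<\omega\},\qquad
\cG=\bigl\{(\theta,\xi):a\le\omega,\ \ |\Pi\xi|^2\le\omega N,\ \ \bigl||\xi|^2-D\bigr|\le\omega N\bigr\}.
\]
The truncated likelihood ratio is $F(z)=\EE_{\theta,\xi}[\psi_z\mathbf 1_\cG]$. It is holomorphic in the unit disc. We will use the bound
\begin{equation}
\EE_\theta\,e^{u\,ta/2}\le(1-u)^{-k}\qquad(0\le u<1). \label{eq:sphere}
\end{equation}
It follows from Jensen's inequality: $|g|^2a$, with $g\in\RR^t$ independent of $\theta$, is chi-squared with $\dim V\le2k$ degrees of freedom, and its conditional mean given $\theta$ is $ta$.

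\begin{lemma}[Bound in a complex neighborhood]
\label{lem:complex}
There is a constant $\omega\in(0,(1-\rho)/2)$ such that $|F(z)|\le e^{Ck}$ for all regular transcripts and all $z\in\Omega$.
\end{lemma}

\begin{proof}
The constants $C$ in this proof do not depend on $\omega<(1-\rho)/2$. Fix $z\in\Omega$ and $x\in[0,\rho]$ with $|z-x|<\omega$. Let $(\theta,\xi)\in\cG$ and $y=\Pi\xi$.

The matrix $\Gamma$ preserves the range of $\Pi$, which contains $m$. On the orthogonal complement it equals $aI$. So the exponent in \eqref{eq:psi} is $O(k)+J_1+J_2$, where
\begin{align*}
J_1&=-\frac D2\log(1-az^2)-\frac{az^2}{2(1-az^2)}|\xi-y|^2,\\
J_2&=\tfrac12|y|^2-\tfrac12(y-zm)^\top(I-z^2\Gamma)^{-1}(y-zm).
\end{align*}
On $\cG$ we have $\bigl||\xi-y|^2-D\bigr|\le2\omega N$. Expanding in $a$ gives
\[
J_1=\frac{az^2}2\bigl(D-|\xi-y|^2\bigr)+O(a^2N),\qquad\text{so}\qquad|J_1|\le C\omega\,ta .
\]
Regularity gives $|m|^2\le\Lambda\,ta$. So replacing $z$ by $x$ and $\Gamma$ by $\Pi_U$ changes $J_2$ by at most $C\omega(|y|^2+ta)$. Hence
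\begin{equation}
\log|\psi_z|\le Ck+\tfrac12|y|^2-\tfrac12J_3+C\omega(|y|^2+ta),\qquad J_3:=(y-xm)^\top(I-x^2\Pi_U)^{-1}(y-xm). \label{eq:logpsi}
\end{equation}
For matrices $P\succ0$ and $P'$, we have the identity
\[
\min_u\bigl\{(y-P'u)^\top P^{-1}(y-P'u)+|u|^2\bigr\}=y^\top(P+P'P'^\top)^{-1}y .
\]
Apply it with $P=I-x^2\Pi_U$ and $P'=xY/\sqrt t$, and test $u=\sqrt t\,\Pi_V\theta$. This gives $J_3\ge y^\top\Sigma_x^{-1}y-ta$.

Let $\zeta=c_0(1-\rho^2)$. Since $J_3\ge(1-\zeta)J_3$ and $\Sigma_x^{-1}\preceq I/(1-\rho^2)$,
\[
\tfrac12|y|^2-\tfrac12J_3\le A_x(y)+\frac{c_0}2|y|^2+\frac{1-\zeta}2\,ta .
\]
Choose $\omega\le c_1$ so small that the coefficient $C\omega$ in \eqref{eq:logpsi} is at most $\min\{c_0/2,\zeta/4\}$. Then, on $\cG$,
\[
|\psi_z|\le e^{Ck}\cdot e^{(1-\zeta/2)ta/2}\cdot\exp\bigl(A_x(\xi)+c_0|\Pi\xi|^2\bigr).
\]
Average over $\theta$ by \eqref{eq:sphere} and over $\xi$ by Lemma~\ref{lem:moment}.
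\end{proof}

\subsection{Proof of Theorem~\ref{thm:hidden}}

\begin{proof}
Let $k\le cN$, where the constant $c$ is chosen last. Fix a regular transcript.

\textbf{Step 1: Truncation hardly changes the low orders.}
By \eqref{eq:sphere}, $\PP(a>\omega)\le2^ke^{-\omega t/4}$. Next,
\[
\EE e^{s|\Pi\xi|^2}=\EE_g\EE_\xi e^{\sqrt{2s}\,\ip{\Pi g}\xi}\le\EE e^{|\Pi g|^2/4}\le2^{3k/2},
\]
so $\PP(|\Pi\xi|^2>\omega N)\le2^{3k/2}e^{-s\omega N}$. Hoeffding's inequality controls $|\xi|^2$. Hence there is $c_2>0$ such that $\PP_{\theta,\xi}(\cG^c)\le e^{-4c_2N}$ for all small $c$ and large $N$.

For $|z|\le1/2$, the exponent in \eqref{eq:psi} has modulus at most $C|z|N$, because $|\xi|^2$ and $|m|^2$ are at most $CN$. Choose $r_1\le1/2$ with $Cr_1\le2c_2$. Then $|\mathcal L(z)-F(z)|\le e^{-2c_2N}$ for $|z|\le r_1$. By Cauchy's estimate, the $j$-th Taylor coefficients of $\mathcal L$ and $F$ differ by at most $e^{-2c_2N}r_1^{-j}$.

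Let $J=\lfloor c_3N\rfloor$, where $c_3=\min\{c_*,c_2/\log(1/r_1)\}$. Let $p$ be the sum of the Taylor terms of $F$ at $0$ of degree less than $J$. Then
\[
\sup_{|z|\le1}|p(z)-1|\le\Delta:=\sum_{1\le j<J}|\lambda_j|+Je^{-c_2N}.
\]
By Lemma~\ref{lem:lowdeg}, $\EE_0\Delta\to0$.

\textbf{Step 2: The high orders vanish.}
The domain $\Omega$ is convex and lies in the unit disc. Let $\phi$ map it conformally onto the unit disc, with $\phi(0)=0$. The constant $\varrho=|\phi(\rho)|$ is less than $1$. The function $F-p$ vanishes to order at least $J$ at $0$. By Lemma~\ref{lem:complex}, it is bounded on $\Omega$ by $e^{Ck}+1+\Delta$. The Schwarz lemma, applied to $(F-p)\circ\phi^{-1}$, gives
\[
|F(\rho)-p(\rho)|\le(e^{Ck}+1+\Delta)\varrho^J .
\]
Take $c$ so small that $e^{CcN}\varrho^J\to0$, and that Step 1 and Lemma~\ref{lem:regular} apply.

\textbf{Step 3: Total variation.}
The function $\psi_\rho$ is positive, so $\mathcal L(\rho)\ge F(\rho)$. By the two steps above and Lemma~\ref{lem:regular}, $\mathcal L(\rho)\ge1-o(1)$ with $\PP_0$-probability $1-o(1)$. The total variation distance between the two laws of $\cT$ equals $\EE_0(1-\mathcal L(\rho))_+$. It therefore tends to zero, uniformly over algorithms.
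\end{proof}

%==============================================================================
\section{Estimator Analysis}
\label{app:upper}
%==============================================================================

In this appendix Assumptions~\ref{ass:smooth} and~\ref{ass:groth} hold and $H\ne0$. We set $q=\lceil8\gamma^{-1}\log d\rceil$. For the current $Q$, put $\mu=\|M\|_\op$ and $\Psi=\tr M^{2q}$.

\subsection{Building-block lemmas}

\begin{lemma}[One round]
\label{lem:round}
Let $\Psi^+$ be the value of $\Psi$ after the update of $Q$, computed as if the update were always made. Then $\Psi^+\le\Psi$, and the update does not increase $\mu$. If $\mu>1+\gamma$, then either $\EE\Psi^+\le(1-\gamma^2/80)\Psi$, or the round finds a witness with probability at least $1/27$.
\end{lemma}

\begin{proof}
The map $\prox$ is homogeneous of degree one, and $\nabla^2\Phi$ is homogeneous of degree zero. So for the analysis we may take
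\[
y=Q^{-1/2}M^qg,\qquad y'=\mu^{-1}Q^{-1/2}M^{q+1}g,\qquad x=\prox(y),\qquad x'=\prox(y').
\]
These vectors are nonzero almost surely. Optimality gives $Q(y-x)=\eta\nabla\Phi(x)$, and hence $\ip x{Q(y-x)}=2\eta\Phi(x)$. Therefore $|x|_Q\le|y|_Q$, and
\begin{equation}
G:=\ip y{Q(y-x)}=|y-x|_Q^2+2\eta\Phi(x)\ge|y-x|_Q^2+\eta\|x\|^2. \label{eq:G}
\end{equation}
Define $G'$ from $y'$ in the same way. Note that $|y'|_Q\le|y|_Q$.

\textbf{Step 1: Decrease of the potential.}
Let $Q^+$ be the updated operator, and let $P=Q^{1/2}(Q^+)^{-1}Q^{1/2}$, so that $0\prec P\preceq I$. The new $M$ has the eigenvalues of $P^{1/2}MP^{1/2}$. In particular $\mu$ does not increase.

If $-X'\preceq X\preceq X'$, then $\tr X^{2q}\le\tr X'^{2q}$, as one sees by comparing diagonals in an eigenbasis of $X$. Combining this with the Lieb--Thirring inequality gives
\begin{equation}
\Psi^+\le\tr\bigl(P^{1/2}(M^2)^{1/2}P^{1/2}\bigr)^{2q}\le\tr(M^{2q}P^{2q})\le\tr(M^{2q}P)\le\Psi. \label{eq:pot}
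\end{equation}
The map $\prox$ is Lipschitz, and its Jacobian at $y\ne0$ is $(Q+\eta\nabla^2\Phi(x))^{-1}Q$. Put $P_x=Q^{1/2}(Q+\eta\nabla^2\Phi(x))^{-1}Q^{1/2}$, so that $P\preceq P_x\preceq I$. Gaussian integration by parts gives
\[
\EE G=\EE\tr\bigl(M^{2q}(I-P_x)\bigr),\qquad\EE G'=\mu^{-2}\,\EE\tr\bigl(M^{2q+2}(I-P_{x'})\bigr).
\]
By \eqref{eq:pot}, both are at most $\Psi-\EE\Psi^+$. So if the first alternative fails, then
\begin{equation}
\max\{\EE G,\EE G'\}\le\gamma^2\Psi/80. \label{eq:smallG}
\end{equation}

\textbf{Step 2: A witness.}
Assume \eqref{eq:smallG} and $\mu>1+\gamma$. We have $|\ip u{Hv}|\le\mu|u|_Q|v|_Q$ for all $u,v$. With \eqref{eq:G}, this gives
\[
\frac{\ip x{Hx'}}\mu\ge\frac{\ip y{Hy'}}\mu-|y|_Q\bigl(\sqrt G+\sqrt{G'}\bigr)\ge\frac{\ip y{Hy'}}\mu-\frac\gamma8|y|_Q^2-\frac4\gamma(G+G').
\]
The right side of \eqref{eq:witness} is at most $|y|_Q^2+G+G'$, and $1/\mu\le1-\gamma/2$. So $(x,x')$ is a witness whenever
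\[
\Xi:=\frac{\ip y{Hy'}}\mu-\Bigl(1-\frac{3\gamma}8\Bigr)|y|_Q^2-\frac5\gamma(G+G')>0 .
\]
Here $\ip y{Hy'}/\mu=\mu^{-2}|M^{q+1}g|^2\le|y|_Q^2$, so $\Xi\le\frac{3\gamma}8|y|_Q^2$. By the power mean inequality and $\Psi\ge\mu^{2q}$,
\[
\mu^{-2}\tr M^{2q+2}\ge\mu^{-2}\Psi(\Psi/d)^{1/q}\ge d^{-1/q}\Psi\ge(1-\gamma/8)\Psi .
\]
Since $\EE|y|_Q^2=\Psi$, inequality \eqref{eq:smallG} yields $\EE\Xi\ge\gamma\Psi/8$. Also $\EE|y|_Q^4\le3\Psi^2$. By Cauchy--Schwarz,
\[
\frac{\gamma\Psi}8\le\frac{3\gamma}8\sqrt3\,\Psi\,\PP(\Xi>0)^{1/2}.
\]
Thus $\PP(\Xi>0)\ge1/27$.
\end{proof}

\begin{lemma}[Correctness of the test]
\label{lem:test}
Let $T>RS\gamma^{-2}\log B$ and $\bar\mu\ge\varkappa\|H\|_\op/(\gamma\nu)$. If Algorithm~\ref{alg:test} returns \textsc{large}, then $L(H)>\nu/((1+\gamma)K)$. If $L(H)>(1+\gamma)(1+2\gamma)\nu$, then it returns \textsc{small} with probability at most $Td\bar\mu^{2q}e^{-\gamma^2R/80}$.
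\end{lemma}

\begin{proof}
\textbf{Step 1: The answer \textsc{small}.}
At the start of an inner loop, $\mu\le\bar\mu$ and $L(Q)\le(1+\gamma)\nu$. Throughout the loop, $L(Q)\le(1+\gamma)\nu+2R\eta S=(1+2\gamma)\nu$. Since $L(H)\le\mu L(Q)$, the hypothesis forces $\mu>1+\gamma$ at all times.

Consider $\Psi$ times the indicator that no witness has been found. In both cases of Lemma~\ref{lem:round}, its conditional expectation shrinks by a factor $1-\gamma^2/80$ per round. It starts at most at $d\bar\mu^{2q}$, and it is at least $1$ whenever it is nonzero. Markov's inequality and a union bound over the $T$ loops prove the second claim.

\textbf{Step 2: The answer \textsc{large}.}
Let $\lambda$ be the largest eigenvalue of $\sum_t\cS_t$. We have $0\preceq\cS_t\preceq I$, so $e^{\gamma\cS_t}\preceq I+\gamma(1+\gamma)\cS_t$. The Golden--Thompson inequality then gives the usual multiplicative weights bound
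\[
\lambda\le(1+\gamma)\sum_t\tr(W_t\cS_t)+\frac{\log B}\gamma .
\]
By \eqref{eq:witness}, $\ip{x_t}{Hx_t'}\ge\nu\tr(W_t\cS_t)+2\eta$. Sum over $t$ and use $2\eta T>\nu\gamma^{-1}\log B$. This gives
\[
\sum_t\ip{x_t}{Hx_t'}>\frac{\nu\lambda}{1+\gamma}.
\]
Now apply Assumption~\ref{ass:groth}, after scaling, to the families
\[
(x_1,\dots,x_T,x_1',\dots,x_T')/\sqrt2\qquad\text{and}\qquad(x_1',\dots,x_T',x_1,\dots,x_T)/\sqrt2 .
\]
Since $H$ is self-adjoint, it gives $\sum_t\ip{x_t}{Hx_t'}\le KL(H)\lambda$. The two inequalities imply $\lambda>0$ and prove the first claim.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:upper}}

\begin{proof}
Compute $h=|Hg|$. If $h=0$, then almost surely $H=0$, and we return $0$. With probability at least $0.9$,
\[
\|H\|_\op/20\le h\le5\sqrt d\,\|H\|_\op .
\]
Assume this. Since $\|H\|_\op/\varkappa\le L(H)\le\varkappa\|H\|_\op$, we get $h/(5\sqrt d\,\varkappa)\le L(H)\le20\varkappa h$.

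Run the test at $\nu_j=(1+\gamma)^jh/(50\sqrt d\,\varkappa)$ for $j=0,1,\dots$, up to the first value above $40K\varkappa h$. There are $O(\ell/\gamma)$ guesses, and $\bar\mu=1000\sqrt d\,\varkappa^2/\gamma$ is valid for all of them. Take
\[
R=\lceil C\ell^2\gamma^{-3}\rceil,\qquad T=\lfloor RS\gamma^{-2}\log B\rfloor+1,
\]
with a large absolute constant $C$. Since $q\log\bar\mu=O(\ell^2/\gamma)$, the error probabilities in Lemma~\ref{lem:test} sum to at most $0.1$. Assume that no error occurs.

The last guess exceeds $2KL(H)$, so it returns \textsc{small}. The first guess is at most $L(H)/10$, so it returns \textsc{large}. Let $\nu$ be the first guess that returns \textsc{small}. Lemma~\ref{lem:test}, applied to $\nu$ and to the preceding guess, gives
\[
\frac\nu{(1+\gamma)^2K}<L(H)\le(1+\gamma)(1+2\gamma)\nu=:\widehat L .
\]
Hence $L(H)\le\widehat L\le(1+\gamma)^5KL(H)$. The number of products is $O(\ell/\gamma)\cdot TR(q+2)=O(S\ell^7\gamma^{-10})$.
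\end{proof}

%==============================================================================
\section{Proofs of the Thresholds}
\label{app:thresholds}
%==============================================================================

\subsection{Upper bounds}

For even $p\ge2$, the Hessian of $\frac12\|\cdot\|_p^2$ at any nonzero point is at most $(p-1)\|h\|_p^2$ in direction $h$. This holds for $\ell_p$ norms and for Schatten norms \citep{ball1994}. Let $p$ be the smallest even integer above $\log d$. For the spectral norm, take $\Phi$ to be half the squared Schatten-$p$ norm. For a block norm, take the squared $\ell_p$ norm of all coordinates, times a constant depending on $E$. In both cases Assumption~\ref{ass:smooth} holds with $S=O(\log d)$ and $\varkappa=O(d)$.

It remains to verify Assumption~\ref{ass:groth} with $B=O(d)$ and the right $K$. Theorem~\ref{thm:upper} then gives Theorem~\ref{thm:main}(a) and the upper bounds of Corollaries~\ref{cor:lion} and~\ref{cor:muon}.

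\begin{lemma}[Block norms]
\label{lem:block}
For every $\varepsilon>0$, Assumption~\ref{ass:groth} holds for PSD Hessians on $E^N$ with $K=(1+\varepsilon)\tau(E)$ and $B=O(N)$.
\end{lemma}

\begin{proof}
Let $\mathcal Q$ be the compact set of PSD $b\times b$ matrices $Q$ with $\ip u{Qu}\le\|u\|_E^2$ for all $u$. It contains a positive multiple of $I$. So a fine enough finite net $\mathcal Q_0\subseteq\mathcal Q$ satisfies
\[
\max_{Q\in\mathcal Q}\tr(QA)\le(1+\varepsilon)\max_{Q\in\mathcal Q_0}\tr(QA)\qquad\text{for all }A\succeq0 .
\]
Let $\cS(x)$ be diagonal, with entries $\ip{x_i}{Qx_i}$ for $i\le N$ and $Q\in\mathcal Q_0$.

Take a family with $\sum\cS(x)\preceq I$, and let $X$ be the matrix whose columns are its members. We show that
\[
\Upsilon:=\tr(X^\top HX)\le(1+\varepsilon)\tau(E)L(H).
\]
The statement for two families then follows from Cauchy--Schwarz, since $H\succeq0$.

Let $X_i$ and $Y_i$ be the $i$-th blocks of rows of $X$ and of $HX$. We have $\tr(QX_iX_i^\top)\le1+\varepsilon$ for all $Q\in\mathcal Q$. The set $\operatorname{conv}\{uu^\top:\|u\|_E\le1\}-\{A:A\succeq0\}$ is closed and convex, and every linear functional bounded above on it is PSD. By separation, it contains $X_iX_i^\top/(1+\varepsilon)$. So there is a matrix $X_i'$ with columns $\sqrt{p_j}\,u_j$, where $p$ is a probability vector and $\|u_j\|_E\le1$, such that $X_iX_i^\top\preceq(1+\varepsilon)X_i'X_i'^\top$. Equivalently, $X_i=\sqrt{1+\varepsilon}\,X_i'O$ for a matrix $O$ with $\|O\|_\op\le1$.

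Let $v_j$ be the columns of $Y_iO^\top$. Then
\[
\frac{\tr(X_i^\top Y_i)}{\sqrt{1+\varepsilon}}=\sum_j\sqrt{p_j}\,\ip{u_j}{v_j}\le\Bigl(\sum_j\|v_j\|_{E,\star}^2\Bigr)^{1/2}\le\sqrt{\tau(E)}\ \EE\|Y_iO^\top g\|_{E,\star}\le\sqrt{\tau(E)}\ \EE\|Y_ig\|_{E,\star}.
\]
The last step holds because the covariance of $Y_ig$ dominates that of $Y_iO^\top g$. Sum over $i$, and use $\|Hy\|_\star^2\le L(H)\ip y{Hy}$, which holds for $H\succeq0$. We obtain
\[
\Upsilon\le\sqrt{(1+\varepsilon)\tau(E)}\ \EE\|HXg\|_\star\le\sqrt{(1+\varepsilon)\tau(E)L(H)\,\Upsilon}. \qedhere
\]
\end{proof}

\paragraph{Arbitrary Hessians in $\ell_\infty$.}
With $\cS(x)=\operatorname{diag}(x_1^2,\dots,x_d^2)$, Assumption~\ref{ass:groth} with $K=K_G$ is Grothendieck's inequality.

\paragraph{The spectral norm.}
Let $\cS(X)=\operatorname{diag}(XX^*,X^*X)$. We use the inequality of \citet{haagerup1985}, see \citet[eq.~(18)]{naor2014}. It states that a bilinear or sesquilinear form $\beta$ on complex square matrices satisfies
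\[
\Bigl|\sum_i\beta(X_i,X_i')\Bigr|\le2\max_{O,O'\text{ unitary}}|\beta(O,O')|\qquad\text{if }\ \sum_i\cS(X_i)\preceq I\ \text{ and }\ \sum_i\cS(X_i')\preceq I .
\]
Rectangular matrices are padded with zeros. This gives $K=2$ over $\CC$.

Over $\RR$ we follow \citet[Section~3]{naor2014}. For a complex $2\times2$ block matrix $A$, put $\iota(A)=\frac12(A_{12}+A_{21}^\top)$. Let $\beta(A,A')$ be the complex bilinear extension of $\ip\cdot{H\,\cdot}$, evaluated at $\iota(A)$ and $\iota(A')$. For Hermitian $A$ we have $\iota(A)=\operatorname{Re}A_{12}$. So on Hermitian contractions $\beta$ is real and at most $L(H)$.

Take unitaries with spectral decompositions $O=\sum_je^{\mathrm i\phi_j}P_j$ and $O'=\sum_le^{\mathrm i\phi_l'}P_l'$. Grothendieck's inequality for unit vectors in $\RR^2$ holds with constant $\sqrt2$ \citep{krivine1979}. Hence
\[
\operatorname{Re}\beta(O,O')=\sum_{j,l}\beta(P_j,P_l')\cos(\phi_j+\phi_l')\le\sqrt2\,L(H).
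\]
Multiplying $O$ by a phase gives the same bound for $|\beta(O,O')|$. Now apply Haagerup's inequality to the dilations $\bigl(\begin{smallmatrix}0&X_i\\X_i^\top&0\end{smallmatrix}\bigr)$ of the two families. This gives $K=2\sqrt2$.

\subsection{Lower bounds}

Let $v_1,\dots,v_r$ be nonzero vectors with $\sum_j\|v_j\|_{E,\star}^2=1$, and put $\kappa=\EE\|\sum_jg_jv_j\|_{E,\star}$. Let $\cD$ take the value $\pm e_j/\|v_j\|_{E,\star}$, with a uniform sign, with probability $\|v_j\|_{E,\star}^2$. This law is bounded and symmetric, and it has identity covariance. Let $\mathcal V:\RR^{rN}\to\RR^{bN}$ act on each block by $e_j\mapsto v_j$. The hard Hessian is
\begin{equation}
H=\mathcal VZZ^\top\mathcal V^\top\succeq0. \label{eq:hard}
\end{equation}

\begin{lemma}[Gap between the two hypotheses]
\label{lem:gap}
For every $\varepsilon>0$ there are $\rho,\delta\in(0,1)$ such that, with probability $1-o(1)$,
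\[
L(H)\le(\kappa^2+\varepsilon)N^2\ \text{ under }\PP_0,\qquad(1-\varepsilon)N^2\le L(H)\le O(N^2)\ \text{ under }\PP_1 .
\]
\end{lemma}

\begin{proof}
Put $\mathfrak n(w)=\|\mathcal Vw\|_\star$. By duality, $L(H)=\max_{|u|=1}\mathfrak n(Zu)^2$. By Cauchy--Schwarz, the seminorm $\mathfrak n$ is $\sqrt N$-Lipschitz.

Under $\PP_0$, each $Zu$ with $|u|=1$ is a standard Gaussian vector. So $\mathfrak n(Zu)\le(\kappa+\zeta)N$ except with probability $e^{-\zeta^2N/2}$, for any $\zeta\in(0,1)$. Take a $\zeta$-net of the unit sphere with at most $(3/\zeta)^t$ points. If $\delta$ is small in terms of $\zeta$, the bound holds on the whole net with probability $1-o(1)$. Then $\max_u\mathfrak n(Zu)\le(\kappa+\zeta)N/(1-\zeta)$.

Under $\PP_1$, the quantity $\mathfrak n(Z\theta)$ is a sum of $N$ independent, identically distributed terms. Every block of $\mathcal V\xi$ has dual norm $1$, so by Jensen's inequality each term has mean at least $\rho$. Hence $\mathfrak n(Z\theta)\ge(\rho-\zeta)N$ with probability $1-o(1)$. Also $L(H)\le N\|Z\|_\op^2=O(N^2)$ with probability $1-o(1)$. Take $\zeta$ small and $\rho$ close to $1$.
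\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(b)]
Let $\alpha<\tau(E)$. By \eqref{eq:tau} we can choose the $v_j$ and $\varepsilon'>0$ with $\alpha(\kappa^2+\varepsilon')<1-\varepsilon'$. Take $\rho,\delta$ from Lemma~\ref{lem:gap} for this $\varepsilon'$. Run an algorithm with factor $\alpha$ on \eqref{eq:hard}, and accept if $\widehat L\ge(1-\varepsilon')N^2$. This test accepts with probability at least $2/3-o(1)$ under $\PP_1$, and at most $1/3+o(1)$ under $\PP_0$. A product with $H$ takes two queries to $Z$. By Theorem~\ref{thm:hidden}, the algorithm uses $\Omega(N)$ products.
\end{proof}

\begin{proof}[Proof of the lower bounds in Corollary~\ref{cor:lion}]
The PSD case is Theorem~\ref{thm:main} with $E=\RR$. For arbitrary Hessians we use a random version of the operator of \citet{davie1984} and \citet{reeds1991}. Let $r=1$ and $N=d$, and let $\cD$ be uniform on $\{\pm1\}$. Let $\varphi$ be the standard normal density, and put
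\[
H=ZZ^\top/N-\lambda I,\qquad\lambda=\tfrac12\varphi(\tfrac14)=0.19333\ldots
\]
Under $\PP_1$, the test vector $\xi$ gives $L_\infty/N\ge\ip\xi{Z\theta}^2/N^2-\lambda$. This tends to $\rho^2-\lambda$ in probability.

Now consider $\PP_0$. The maximum in \eqref{eq:L} is attained at sign vectors $x,x'$. Let $h=(x+x')/2$, and let $pN$ be the size of its support. Then
\[
\ip x{Hx'}\le|Z^\top h|^2/N-\lambda(2p-1)N,\qquad|Z^\top h|\le zpN+\max_{|u|=1}\sum_i(|(Zu)_i|-z)_+\quad(z\ge0).
\]
The last sum is a $\sqrt N$-Lipschitz function of $Zu$, and $\|Z\|_\op\le3\sqrt N$ with probability $1-o(1)$. Fix $\zeta>0$ and finitely many values of $z$. For small $\delta$, the net argument of Lemma~\ref{lem:gap} bounds the maximum by $N(\EE(|g_1|-z)_++4\zeta)$ for all these $z$, with probability $1-o(1)$.

If $\PP(|g_1|>z)=p$, then $zp+\EE(|g_1|-z)_+=2\varphi(z)$. By compactness, finitely many values of $z$ come within $\zeta$ of this bound for every $p\in[0,1]$. Therefore
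\[
L_\infty/N\le\sup_{z\ge0}f(z)+O(\zeta),\qquad f(z):=4\varphi(z)^2-\lambda\bigl(2\PP(|g_1|>z)-1\bigr).
\]
We have $f'(z)=4\varphi(z)(\lambda-2z\varphi(z))$. So $f$ increases up to $z=1/4$, then decreases, and then increases to the limit $\lambda$. Hence $\sup f=f(1/4)<0.4811$, while $1-\lambda>0.8066$. The ratio exceeds $1.6765$. Take $\zeta$ small and $\rho$ close to $1$, and apply Theorem~\ref{thm:hidden} as before.
\end{proof}

\begin{proof}[Proof of the lower bound in Corollary~\ref{cor:muon}]
We use the matrices of \citet{briet2017}. Let $C_1,\dots,C_l$ be real symmetric orthogonal matrices of size $b_0=2^l$ that anticommute pairwise. Put $C(u)=\sum_ju_jC_j$. Consider the $r=2l$ complex matrices $C_j$ and $\mathrm iC_j$. Each has nuclear norm $b_0$.

Their Gaussian combination is $G=C(g)+\mathrm iC(g')$. Let $g''$ be the component of $g'$ orthogonal to $g$. Then
\[
G^*G=(|g|^2+|g'|^2)I+2\mathrm i\,C(g)C(g'').
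\]
The last term is Hermitian and traceless, and its square is $4|g|^2|g''|^2I$. So the eigenvalues of $G^*G$ are $|g|^2+|g'|^2\pm2|g||g''|$, each with multiplicity $b_0/2$. Divided by $l$, they tend to $4$ and $0$ in probability as $l\to\infty$. The variables $\|G\|_\nuc/(b_0\sqrt l)$ have second moment at most $2$, so their means tend to $1$. The ratio in \eqref{eq:tau} therefore tends to $2$. Fix a large $l$ and normalize the family by a common factor.

\emph{Real matrices.} Replace each $A+\mathrm iA'$ by $\bigl(\begin{smallmatrix}A&-A'\\A'&A\end{smallmatrix}\bigr)$. This doubles all nuclear norms and preserves the ratio. Place $N=\Omega(\min\{m,n\})$ blocks along the diagonal of an $m\times n$ matrix. Let $H$ act as \eqref{eq:hard} on these blocks and as zero on the other entries. Extracting the diagonal blocks maps the spectral unit ball onto the unit ball of the block norm. So $L_2$ equals the block constant, and the proof of Theorem~\ref{thm:main}(b) applies.

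\emph{Complex matrices.} Identify $\RR^{2l}$ with $\CC^l$. Then $\mathcal V$ is complex-linear, and $Z$ becomes a complex matrix with $t$ columns. Take $H=\mathcal VZZ^*\mathcal V^*$, placed on diagonal blocks as before. A product with $H$ takes four real queries to $Z$. Now $L_2=\max\mathfrak n(Zu)^2$, where the maximum is over complex unit vectors $u$. Under $\PP_0$, each $Zu$ is still a standard Gaussian vector in $\RR^D$. So Lemma~\ref{lem:gap} holds with a net of size $(3/\zeta)^{2t}$, and the same proof applies.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:ratio}]
Let $H_1$ be the Hessian \eqref{eq:hard} for $E=\RR$, on all $n^2$ entries. Let $H_2$ be the real Hessian of the previous proof, built from an independent matrix. Put
\[
H=n^{-5/2}H_1+n^{-1}H_2 .
\]
The following bounds hold with probability $1-o(1)$ under either hypothesis. First, $L_2(H_1)\le n\|H_1\|_\op=O(n^3)$. Second, the blocks of $H_2$ have fixed size, so $L_\infty(H_2)=O(L_2(H_2))=O(n^2)$. Consequently
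\[
L_\infty(H)=n^{-5/2}L_\infty(H_1)+O(n),\qquad L_2(H)=n^{-1}L_2(H_2)+O(\sqrt n).
\]
The bounds of Lemma~\ref{lem:gap} on the two main terms have orders $n^{3/2}$ and $n$, so the error terms are negligible against them.

Compare two cases: only $H_1$ is planted, or only $H_2$ is planted. By Lemma~\ref{lem:gap}, the ratio $L_\infty/L_2$ lies above one deterministic level in the first case and below another in the second. The quotient of the two levels can be made arbitrarily close to $\frac\pi2\cdot2=\pi$.

Apply Theorem~\ref{thm:hidden} to one matrix at a time, treating the other as internal randomness of the algorithm. With at most $cn$ products, each case is indistinguishable from the case where nothing is planted. So the two cases are indistinguishable from each other, and a factor $\pi-\varepsilon$ needs $\Omega(n)$ products.
\end{proof}

\end{document}
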